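\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\1}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sG}{\mathsf G}

\title{Estimating Community Boundaries in Geometric Random Graphs\\ without Vertex Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

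\begin{abstract}
Place $N$ independent uniform points in the unit square, and cut the square along the line $x=p$. Join two points on the same side if they are within distance $R_N$, and two points on opposite sides if they are within distance $R_N'$. Ameen and Maitra showed that $p$ can be estimated from the graph and the locations exactly when $N^2|R_N^3-(R_N')^3|\to\infty$. We determine the threshold, up to logarithmic factors, when only the graph is observed. It is governed by $\Lambda_N=(NR_N)^3(R_N-R_N')^2$. Suppose that $R_N\to0$ and that the mean degree exceeds a fixed power of $\log N$. Then the graph is within total variation distance $O(\sqrt{\Lambda_N})$ of a graph with no boundary, while an explicit estimator recovers $\min\{p,1-p\}$ once $\Lambda_N$ exceeds a power of $\log N$. Hiding the locations therefore moves the smallest usable gap between the radii from $(NR_N)^{-2}$ to $(NR_N)^{-3/2}$. This is still far below the distance $(NR_N)^{-1}$ by which a typical vertex can move without changing the graph.
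\end{abstract}

\section{Introduction}

We ask whether a geographic border can be found in a network for which no map is available. The model is that of Ameen and Maitra \cite{AM}. Let $X_1,\dots,X_N$ be independent uniform points of $[0,1]^2$, and call the line $x=p$, where $p\in(0,1)$, the \emph{boundary}. Given known radii $R_N,R_N'\in[0,1/4]$, set, for $i\ne j$,
\[
A_{ij}=\begin{cases}
\1\{|X_i-X_j|\le R_N\}, & X_i,X_j\text{ on the same side of the boundary},\\
\1\{|X_i-X_j|\le R_N'\}, & \text{otherwise}.
\end{cases}
\]
This graph is denoted by $G(N,p,R_N,R_N')$. In \cite{AM} the statistician sees both $A$ and the points, and the case of hidden points is left as a direction for future work. Here the statistician sees only $A$.

\begin{remark}[Identifiability]
Let $\PP_p$ be the law of $A$. Reflecting the square shows that $\PP_p=\PP_{1-p}$, so the target is $p_*=\min\{p,1-p\}$. We write $\PP_\circ$ for the law of $A$ when $R_N'$ is replaced by $R_N$, that is, for the ordinary random geometric graph.
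\end{remark}

\subsection{Objectives, Estimation Algorithm and Main Result}

\begin{definition}[Consistency without locations]
An estimator $\widetilde p_N$, computed from $A$ and independent randomness, is \emph{consistent} if $\widetilde p_N\to p_*$ in probability for every fixed $p\in(0,1)$.
\end{definition}

We measure lengths in units of $R_N$ and put
\[
L=\frac1{R_N},\qquad n=NR_N^2,\qquad \eta=\frac{R_N'}{R_N}-1,\qquad k=\lceil\log N\rceil .
\]
The points then have density $n$ in $Q=[0,L]^2$, and the two radii are $1$ and $1+\eta$. The deciding quantity is
\[
\Lambda_N=(NR_N)^3(R_N-R_N')^2=Ln^3\eta^2 .
\]

\paragraph{Estimation Algorithm.}
If $|\eta|>n^{-1/3}$, degrees suffice. Mark every vertex whose degree differs from $\pi n$ by more than $n^{3/5}$, and delete all vertices within graph distance $5$ of a marked one. If the largest remaining component has $N'$ vertices, put $\widehat p_N=1-\max\{R_N,R_N'\}-N'/N$.

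The main case is $|\eta|\le n^{-1/3}$. Put
\[
J=k^2,\qquad m=\min\{n/(8J),\,1/|\eta|\},\qquad H=\lceil L/k^6\rceil .
\]
\begin{enumerate}
\item Draw disjoint random vertex sets $\cP_0,\cX_1,\cY_1,\dots,\cX_J,\cY_J$ with independent Poisson sizes. The mean size is $N/4$ for $\cP_0$ and $mL^2$ for the others.
\item From the graph on $\cP_0$, compute the list of \emph{rows} defined in Section~\ref{sec:rows}. Each row is a set of $H$ vertices. Also draw a \emph{reference row} of $H$ uniformly random vertices of $\cP_0$.
\item For $v\in\cP_0$, let $T_j(v)$ be the statistic of Section~\ref{sec:hex}, computed from the graph on $\{v\}\cup\cX_j\cup\cY_j$. The \emph{score} of a row is the median, over $j\le J$, of the average of $T_j(v)$ over the row.
\item Flag the rows whose score differs from the reference score by at least $c_1|\eta|/2$, with $c_1$ as in Lemma~\ref{lem:hex}. Let $e_*$ be the least eccentricity, in the graph on $\cP_0$, of a vertex in a flagged row. Put $\widehat p_N=1-\sqrt{(e_*/L)^2-1/4}$.
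\end{enumerate}
If a step cannot be carried out, put $\widehat p_N=0$.

\paragraph{Main result.}
The theorem identifies the threshold up to a power of $\log N$.

\begin{theorem}\label{thm:main}
There are absolute constants $0<c_*,C_*<\infty$ such that the following holds for $0\le R_N,R_N'\le1/4$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $R_N\to0$, $NR_N^2\ge(\log N)^{200}$ and $\Lambda_N\ge(\log N)^{70}$, then for every $p\in(0,1)$,
\[
\PP_p\Big(|\widehat p_N-p_*|>C_*\Big[R_N+\frac1{\log N}\Big]\Big)\longrightarrow0 .
\]
In particular, $\widehat p_N$ is consistent.
\item If $NR_N^2\ge1$, then for every $p\in(0,1)$,
\[
d_{\mathrm{TV}}(\PP_p,\PP_\circ)\le C_*\sqrt{\Lambda_N}.
\]
In particular, no estimator is consistent if $\liminf_N\Lambda_N<c_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
For close radii, the boundary changes the status of about $I_N=(NR_N)^2|R_N-R_N'|$ pairs. With locations, $I_N\to\infty$ is enough \cite{AM}. Since $\Lambda_N=I_N^2/(NR_N)$, without locations $I_N$ must reach the square root of the number of vertices along the boundary. Near this threshold, only a vanishing fraction of those vertices belong to a changed pair.

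The exponents $200$ and $70$ are not optimized. The estimator uses only linear programs, linear systems and searches over polynomially many candidates.
\end{remark}

\subsection{Related literature}
The closest work is \cite{AM}, whose estimator inspects the pairs at distance between $R_N$ and $R_N'$. In most other geometric block models the labels are independent of the locations, whether these are observed \cite{ABS,GJ} or hidden \cite{GMPS}. Recovery of the locations from a random geometric graph is studied in \cite{ACPV,DMM,DDHM,HJM}. In the unit square, the smallest error obtained by Dani, D\'iaz, Hayes and Moore \cite{DDHM} is of order $\sqrt{\log N/N}$, whereas our threshold gap is at most $N^{-3/4}$. Even the best possible reconstruction would be too coarse for the estimator of \cite{AM}, since a typical vertex can move by order $1/(NR_N)$ unnoticed.

The proof borrows several ideas. Our first approximation to the locations uses common neighbors, as in \cite{DDHM}, and sequential trilateration, whose stability is studied in \cite{ACV}. Lemma~\ref{lem:rigid} is a random, quantitative relative of the Beckman--Quarles theorem \cite{BQ}. The statistic in Section~\ref{sec:hex} is built from an equilibrium stress in the sense of rigidity theory \cite{Con}. The stress plays the part of an orthogonal score, combined with sample splitting as in \cite{Che}. Section~\ref{sec:rows} combines Green function bounds with concentration, as in quantitative homogenization \cite{GO}; see \cite{ArV} for that theory on Poisson clouds. The converse uses the standard variance bound for Kabanov--Skorohod integrals \cite{Last}, whose short proof we include.

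\section{Preliminaries: Geometric estimates}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change from line to line. Except in the proof of Theorem~\ref{thm:main}(b), $N$ is large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-a})$ for every $a$. We write $B(x,r)$ for a closed disc and $B_r=B(0,r)$. The letters $e,f$ denote unit vectors. For a Poisson process $\cP$ of intensity $\lambda$, we use the Mecke formula
\[
\EE\sum_{x\in\cP}F(x,\cP\setminus\{x\})=\lambda\int\EE F(x,\cP)\dd x
\]
and its version for tuples \cite{LP}.

In this section and the next, $k^{60}\le m\le N$ and
\[
\theta=k^{-2},\qquad w=k^7/m,\qquad M=k^9/m,\qquad \sigma=kmM^2=k^{19}/m .
\]
Let $\cX$ be a Poisson process of intensity $m$ on a set containing $B_{20}$. We show that its unit disc graph determines the points near the origin to within $M$, up to an isometry.

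An \emph{$f$-chain} is a sequence $x_0,\dots,x_{2k}$ in $\cX$ whose steps $x_i-x_{i-1}$ lie alternately in
\[
\{se:1<s\le1+w,\ \angle(e,f)\le\theta\}
\quad\text{and}\quad
\{se:1-w\le s\le1,\ \angle(e,-f)\le\theta\}.
\]
It stays within $3k\theta=o(1)$ of $\{x_0,x_0+f\}$.

\begin{lemma}[Typical configurations]\label{lem:typical}
The following hold w.o.p. We call their intersection $\cE$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every set $\{z+se:a<s<a+w,\ \angle(e,f)\le\theta^2/10\}\subset B_{12}$ with $1/2\le a\le3/2$ meets $\cX$. In particular, so does every disc of radius $\theta^2/5$ in $B_{12}$.
\item We have $|\cX\cap B_{20}|\le Cm$. For $x,y\in(\cX\cup\{0\})\cap B_{10}$, the number of points of $\cX$ in $B(x,1)\cap B(y,1)$ is within $k\sqrt m$ of $m$ times its area.
\item For both coordinate vectors $f$ and all distinct $x,x'\in\cX\cap B_{8.5}$ with $|x-x'|\le\theta^2$, there is an $f$-chain from $x$ to $x'$.
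\end{enumerate}
\end{lemma}

\begin{proof}
Each set in (i) contains one of $N^C$ fixed sets of area at least $c\theta^2w=ck^3/m$, so a union bound gives (i). Part (ii) follows from the Chernoff bound and the Mecke formula.

For (iii), by the Mecke formula it suffices to fix $x,x'$ and bound the probability of having no chain by $e^{-ck^2}$. Consider $2k$ independent steps, each uniform on its prescribed set, and let $p_{ij}$ be the density of the sum of steps $i+1,\dots,j$. We claim that
\begin{equation}\label{eq:dens}
\|p_{ij}\|_\infty\le\frac1{\theta w},\qquad
\|p_{ij}\|_\infty\le\frac C{\theta^3}\ \text{ if }j-i\ge5,\qquad
p_{0,2k}(x'-x)\ge\frac c{k\theta^3}.
\end{equation}
The first bound holds because each step set has area at least $\theta w$.

For the others, subtract $\pm f$ from each step, then divide the coordinate along $f$ by $\theta^2$ and the other coordinate by $\theta$. Given its length $s$, a rescaled step is a uniformly parametrized point of a smooth curve, and these curves converge smoothly to the parabola $\pm(-t^2/2,t)$, $|t|\le1$. By van der Corput's lemma, the characteristic function of a rescaled step is $O((1+|\xi|)^{-1/2})$, uniformly in $N$. Fourier inversion gives the second bound.

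A rescaled double step is bounded and has mean $O(w/\theta^2)=o(1/k)$. It converges in law to $((t'^2-t^2)/2,\,t-t')$, with $t,t'$ independent and uniform on $[-1,1]$, and this limit has a density. Together with the decay just proved, these facts make the Fourier proof of the local limit theorem uniform in $N$. The sum of $k$ double steps thus has density at least $c/k$ on $B_1$, which is the third bound.

Color $\cX$ uniformly with $2k-1$ colors, so that each color has intensity $\lambda=m/(2k-1)$. Count the chains from $x$ to $x'$ in which $x_i$ has color $i$ for $0<i<2k$, and let $\mu$ be the expected count. Let $\mu_2$ be the expected number of ordered pairs of such chains, possibly equal, that share an interior point. Janson's inequality \cite[Theorem~2.14]{JLR}, which passes to Poisson processes by discretization, bounds the probability of having no chain by $\exp(-\mu^2/(2\mu_2))$.

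If $\Pi$ is the product of the areas of the step sets, then $\mu=\lambda^{2k-1}\Pi\,p_{0,2k}(x'-x)$. Consider the pairs that agree exactly on a nonempty set $I$ of interior indices. The set $I$ cuts $[0,2k]$ into $|I|+1$ gaps $[i,j]$, and these pairs contribute
\[
\lambda^{2(2k-1)-|I|}\,\Pi^2\int\prod_{\text{gaps}}p_{ij}(x_j-x_i)^2\prod_{i\in I}\dd x_i
\ \le\ \mu^2\lambda^{-|I|}\,\frac{\prod_{\text{gaps}}\|p_{ij}\|_\infty}{p_{0,2k}(x'-x)}
\]
to $\mu_2$. Note that $1/(\lambda\theta w)\le2k^{-4}$. If some gap has length at least $5$, then \eqref{eq:dens} bounds this contribution by $Ck\mu^2(2k^{-4})^{|I|}$. Otherwise $|I|\ge k/2-1$, and the bound holds with an extra factor $N$. Hence
\[
\frac{\mu_2}{\mu^2}\le Ck\sum_{j\ge1}(4k^{-3})^j+CkN\sum_{j\ge k/2-1}(4k^{-3})^j\le Ck^{-2}.\qedhere
\]
\end{proof}

The next lemma says that an arc of a neighborhood determines its center.

\begin{lemma}[Placement]\label{lem:place}
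Assume $\cE$. Let $3\le\rho\le11.9$, $w\le\varepsilon\le1/100$, $z\in B_{\rho+1/2}$ and $z'\in\R^2$. Suppose that for every $y\in\cX\cap B_\rho$,
\[
|y-z|\le1-\varepsilon\ \Rightarrow\ |y-z'|\le1+\varepsilon,
\qquad
|y-z|\ge1+\varepsilon\ \Rightarrow\ |y-z'|\ge1-\varepsilon .
\]
Then $|z-z'|\le C\varepsilon$.
\end{lemma}

\begin{proof}
The unit circle around $z$ has an arc of length $1$ inside $B_{\rho-0.1}$. Choose three subarcs of length $1/10$, at its ends and at its middle. Put $h=z-z'$ and $q(e)=|z+e-z'|^2-1=|h|^2+2h\cdot e$.

By Lemma~\ref{lem:typical}(i), in the directions of each subarc there are points of $\cX$ whose distances from $z$ lie in $(1-\varepsilon-w,1-\varepsilon)$ and in $(1+\varepsilon,1+\varepsilon+w)$. So $q$ takes a value at most $C\varepsilon$ and a value at least $-C\varepsilon$ on each subarc. By continuity, $|q(e_i)|\le C\varepsilon$ for some $e_i$ in the $i$th subarc. Thus $h\cdot(e_1-e_2)$ and $h\cdot(e_2-e_3)$ are $O(\varepsilon)$. The determinant of these two chords is bounded away from zero, so $|h|\le C\varepsilon$.
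\end{proof}

\begin{lemma}[Rigidity]\label{lem:rigid}
Assume $\cE$, and let $\cX\cap B_{9.9}\subset W_0\subset(\cX\cup\{0\})\cap B_{10}$. Let $\varphi:W_0\to\R^2$ be uniformly within $Ck/\sqrt m$ of an isometry, and suppose that
\begin{equation}\label{eq:drawing}
|\varphi x-\varphi y|\le1+w\ \text{ if }|x-y|\le1,\qquad
|\varphi x-\varphi y|\ge1-w\ \text{ if }|x-y|>1 .
\end{equation}
Then $\varphi$ is uniformly within $Ckw$ of an isometry.
\end{lemma}

\begin{proof}
Put $u(x)=\varphi x-x$ and $U=\max|u|$, after composing $\varphi$ with the isometry that minimizes $U$. Then $U^2=o(w)$. Put $\varepsilon=k(w+\theta U)$. If $y-x=se$ with $s\ge1/2$, then $|\varphi y-\varphi x|=s+e\cdot(u(y)-u(x))+O(U^2)$. Therefore
\begin{equation}\label{eq:onesided}
\begin{aligned}
e\cdot(u(y)-u(x))&\ge-3w &&\text{if }1<s\le1+w,\\
e\cdot(u(y)-u(x))&\le3w &&\text{if }1-w\le s\le1 .
\end{aligned}
\end{equation}
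So $f\cdot u$ decreases by at most $3w+2\theta U$ at each step of an $f$-chain. Using chains in both directions, we get $|u(x)-u(x')|\le C\varepsilon$ whenever $x,x'\in\cX\cap B_{8.5}$ and $|x-x'|\le\theta^2$.

For $a\in B_8$, let $\bar u(a)$ be the value of $u$ at the point $x$ of $\cX$ nearest to $a$. Suppose that $a+f\in B_8$. Lemma~\ref{lem:typical}(i) supplies points $y$ of both kinds in \eqref{eq:onesided}, with $\angle(e,f)\le\theta^2/10$. Both lie within $\theta^2$ of the point nearest to $a+f$. Hence
\begin{equation}\label{eq:unit}
|f\cdot(\bar u(a+f)-\bar u(a))|\le C\varepsilon\qquad\text{whenever }a,a+f\in B_8 .
\end{equation}

Write $\Delta_h\bar u(a)=\bar u(a+h)-\bar u(a)$. For a unit rhombus in $B_8$, \eqref{eq:unit} shows that $\Delta_e\Delta_f\bar u(a)$ has inner product $O(\varepsilon)$ with both $e$ and $f$. It is therefore $O(\varepsilon)$ when the lines spanned by $e$ and $f$ meet at an angle of at least $\pi/4$.

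Every vector in a small fixed disc $B_{c_0}$ can be written as $e_1-e_2+e_3-e_4$, with all $e_i$ within angle $\pi/8$ of any prescribed direction. Write $h$ in this way with nearly horizontal vectors, and $h'$ with nearly vertical ones. Telescoping over $16$ rhombi gives
\[
|\Delta_h\Delta_{h'}\bar u(a)|\le C\varepsilon\qquad(a\in B_4,\ h,h'\in B_{c_0}).
\]
Let $\varrho$ be a smooth even probability density on $B_{c_0/2}$, and put $\tilde u=\bar u*\varrho*\varrho$. Then
\begin{align*}
\partial_i\partial_j\tilde u&=\iint\partial_i\varrho(h)\,\partial_j\varrho(h')\,\Delta_{-h}\Delta_{-h'}\bar u\dd h\dd h',\\
\bar u-\tilde u&=\tfrac12\int(\varrho*\varrho)(h)\,\Delta_h\Delta_{-h}\bar u\dd h ,
\end{align*}
and both are $O(\varepsilon)$ on $B_4$. So $\bar u$ is within $C\varepsilon$ of an affine map on $B_3$. The linear part of this map has norm $O(U+\varepsilon)$, and by \eqref{eq:unit} its symmetric part is $O(\varepsilon)$. Thus $\varphi$ is within $C(\varepsilon+U^2)\le C\varepsilon$ of an isometry on $\cX\cap B_3$.

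Compose $\varphi$ with the inverse of this isometry. Apply Lemma~\ref{lem:place} with $z=x$ and $z'=\varphi x$, successively for $\rho=3,3.5,\dots,9.5$. At each stage its hypothesis follows from \eqref{eq:drawing} and the bound already known on $\cX\cap B_\rho$. We obtain $|\varphi x-x|\le C\varepsilon$ on all of $W_0$. By minimality, $U\le Ck(w+\theta U)$. Since $k\theta\to0$, this gives $U\le Ckw$.
\end{proof}

\section{A technical lemma on the hexagon statistic}\label{sec:hex}

We must now detect a gap $\eta$ that is much smaller than the error in the locations. Take a regular hexagon with its center, put tension on the six spokes, and put equal compression on the six sides. The forces balance at all seven points. Hence the total length of the spokes minus that of the sides is unchanged, to first order, by any error in the locations. A boundary that cuts off one corner, however, meets one spoke and two sides, and so its effect does not cancel.

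We average this construction. Identify $\R^2$ with $\mathbb C$ and let $\zeta=\exp(i\pi/3)$. Fix a smooth radial function $g\ge0$ that is positive exactly on the interior of $B_{11.2}$. Fix a smooth function $\chi$ supported in $[0.95,1.05]$ with $\chi(1)=1$. Define
\[
\omega(x,y)=\chi(|x-y|)\big[g(x)+g(y)-g(x+\zeta(y-x))-g(x+\bar\zeta(y-x))\big].
\]
This function is smooth, symmetric, invariant under orthogonal maps, and supported in $B_{12.25}\times B_{12.25}$. Let $\varrho_\sigma$ be a fixed smooth radial probability density on $B_1$, rescaled to $B_\sigma$, and put $\kappa=\1_{B_1}*\varrho_\sigma*\varrho_\sigma$. Since $\zeta+\bar\zeta=1$, integration over unit vectors $e$ gives
\[
\int\omega(z,z+se)\,e\dd e=\chi(s)(1-\bar\zeta-\zeta)\int g(z+se)\,e\dd e=0 .
\]
As $\kappa$ is radial, we obtain the equilibrium identity
\begin{equation}\label{eq:equil}
\int\nabla\kappa(z-y)\,\omega(z,y)\dd y=0\qquad(z\in\R^2).
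\end{equation}

Let $v\in Q$ be a fixed vertex, and let $\cX,\cY$ be independent Poisson processes of intensity $m$ on $Q$. We define $T(v)$ from the graph on $\{v\}\cup\cX\cup\cY$ in three steps. Choices are made by fixed rules, using independent uniform marks on the points to break ties. If a step fails, we put $T(v)=0$. Let $W_0$ and $W$ be the balls of radii $10$ and $12$ around $v$ in the graph on $\{v\}\cup\cX$.

We analyze the steps as we describe them. For this, take $v$ as the origin and assume that $B_{20}\subset Q$, that the boundary is at distance at least $12.08$, that $|\eta|\le1/m$, and that $\cE$ holds. Then $W\subset B_{12}$ induces a unit disc graph, which does not depend on $\eta$. Moreover $W\supset\cX\cap B_{11.9}$ and $W_0\supset\cX\cap B_{9.9}$.

\paragraph{Drawing $W_0$.}
On $[0,1]$, the area of $B(x,1)\cap B(y,1)$ is a function of $|x-y|$ with derivative bounded away from zero. Counting common neighbors therefore gives all edge lengths in $W_0$ to within $Ck/\sqrt m$. Start from a triangle through $v$ with estimated sides in $[0.3,0.4]$. In each of $100$ rounds, place by trilateration every new vertex of $W_0$ that has three placed neighbors spanning a triangle of area at least $1/100$. A round extends the placed region by at least $1/4$ until $W_0$ is covered, and it multiplies the error by a constant. We obtain $\psi:W_0\to\R^2$ within $Ck/\sqrt m$ of an isometry.

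Next find $\varphi$, coordinatewise within $Ck/\sqrt m$ of $\psi$, subject to the following linear constraints. If $|\psi x-\psi y|\ge1/2$ and $e$ is the direction of $\psi x-\psi y$, then $e\cdot(\varphi x-\varphi y)$ is at most $1$ for adjacent $x,y$, and at least $1-w$ otherwise. For such pairs,
\[
0\le|\varphi x-\varphi y|-e\cdot(\varphi x-\varphi y)\le Ck^2/m=o(w).
\]
So an isometry is feasible, and every solution satisfies \eqref{eq:drawing}. Translate so that $\varphi v=0$. By Lemma~\ref{lem:rigid}, $|\varphi x-x|\le Ckw$ in suitable orthonormal coordinates centered at $v$. We use these coordinates in the analysis.

\paragraph{Placing further vertices.}
Suppose that all of $\cX\cap B_\rho$ is drawn, and that every drawn vertex has error at most $\varepsilon$, where $\varepsilon\ge w$. For a vertex $x$ with a neighbor in $W$, look for $z\in\varepsilon\mathbb Z^2\cap B_{\rho+0.45}$ such that $|z-\varphi y|\le1+3\varepsilon$ for its drawn neighbors $y$, and $|z-\varphi y|\ge1-3\varepsilon$ for the other drawn $y$. If there is such a $z$, place $x$ there. Otherwise discard $x$. If $|x|\le\rho+0.4$, the grid point nearest to $x$ qualifies. By Lemma~\ref{lem:place}, applied with $5\varepsilon$, every qualifying point satisfies $|z-x|\le C\varepsilon$.

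Apply this rule to the undrawn vertices of $W$ for $\rho=9.9,10.3,\dots,11.5$, increasing $\varepsilon$ by a constant factor each time. Then apply it to each point of $\cY$ separately, with $\rho=11.9$. Given $\cX$, this last step is a deterministic map $\Phi$ of the location $x$. It is defined at least on $D=B_{12.3}$, and
\begin{equation}\label{eq:Phi}
|\Phi x-x|\le Ckw\le M\qquad\text{wherever $\Phi$ is defined}.
\end{equation}

\paragraph{The statistic.}
Summing over ordered pairs of distinct placed points of $\cY$, put
\[
T(v)=\frac1{m^2}\sum_{x\ne y}\big(A_{xy}-\kappa(\Phi x-\Phi y)\big)\,\omega(\Phi x,\Phi y).
\]
Whether or not $\cE$ holds, $T(v)$ depends only on the points in $B(v,20)$.

\begin{lemma}[Hexagon statistic]\label{lem:hex}
Let $N^{-2}\le|\eta|\le1/m$. There are an absolute constant $c_1>0$ and a number $\mu_0=\mu_0(N,m)$ such that the following holds, uniformly over $v$ with $B(v,20)\subset Q$.
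\begin{enumerate}[label=\textup{(\roman*)}]
\item If $B(v,20)$ misses the boundary, then $\EE T(v)=\mu_0$ and $\Var T(v)\le C\sigma^3$.
\item If the distance from $v$ to the boundary lies in $[12.08,12.12]$, then
\[
\frac{\mu_0-\EE T(v)}{\eta}\ge c_1,\qquad \Var T(v)\le C\sigma^3+o(\eta^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_0$ be the mean of $T=T(v)$ when $\eta=0$. It does not depend on $v$, and in case (i) the law of $T$ is its law for $\eta=0$. We always have $|T|\le C|\cY\cap B_{20}|^2/m^2$. So the complement of $\cE$ contributes $O(N^{-10})$ to the first two moments, and we may condition on a configuration $\cX$ in $\cE$.

Let $h(x,y)$ be the summand in $T$. It is bounded. By \eqref{eq:Phi}, it vanishes unless $x,y\in D$ and $\big||x-y|-1\big|\le3\sigma$. The Mecke formula gives $\EE[T\mid\cX]=b_\eta$, where $b_\eta=\iint h$, and
\begin{equation}\label{eq:condvar}
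\Var(T\mid\cX)=\frac4m\int\Big(\int h\dd y\Big)^2\dd x+\frac2{m^2}\iint h^2
\le C\Big(\frac{\sigma^2}m+\frac\sigma{m^2}\Big)\le C\sigma^3 .
\end{equation}
We write $A_\eta$ and $\Phi_\eta$ to show the dependence on $\eta$.

\medskip\noindent\emph{Step 1: $|b_0|\le C\sigma^{3/2}$.}
Put $\Phi=\Phi_0$, $u(x)=\Phi x-x$ and $x_t=x+tu(x)$. Replacing $\omega(\Phi x,\Phi y)$ by $\omega(x,y)$ changes $b_0$ by $O(M\sigma)$. By symmetry, what remains is $I_0-2I_1-I_2$, where the integrals below are over $D\times D$:
\begin{align*}
I_0&=\iint(\1_{B_1}-\kappa)(x-y)\,\omega(x,y),\\
I_1&=\iint[\kappa(\Phi x-y)-\kappa(x-y)]\,\omega(x,y),\\
I_2&=\iint[\kappa(\Phi x-\Phi y)-\kappa(\Phi x-y)-\kappa(x-\Phi y)+\kappa(x-y)]\,\omega(x,y).
\end{align*}
Since $\omega$ is smooth and the mollifier is even, $I_0=O(\sigma^2)$.

The bracket in $I_1$ equals $\int_0^1u(x)\cdot\nabla\kappa(x_t-y)\dd t$. As $\|\nabla\kappa\|_1\le C$, replacing $\omega(x,y)$ by $\omega(x_t,y)$ costs $O(M^2)$. The integral then vanishes by \eqref{eq:equil}. So $I_1=O(M^2)$.

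For $I_2$, write $\omega(x,y)=\iint\widehat\omega(a,a')\exp(ia\cdot x+ia'\cdot y)\dd a\dd a'$, with $\widehat\omega$ integrable. The frequency $(a,a')$ contributes $\iint\1_{B_1}(z-z')F_a(z)F_{a'}(z')\dd z\dd z'$, where
\begin{align*}
F_a(z)&=\int_D[\varrho_\sigma(z-\Phi x)-\varrho_\sigma(z-x)]\exp(ia\cdot x)\dd x=-\operatorname{div}V_a(z),\\
V_a(z)&=\int_D\int_0^1u(x)\,\varrho_\sigma(z-x_t)\exp(ia\cdot x)\dd t\dd x .
\end{align*}
Both functions are supported in $B_{13}$. Since $M\le\sigma$, we have $|F_a|\le C$ and $|V_a|\le CM$. Thus $\int|\widehat F_a|^2\le C$ and $\int|\xi|^{-2}|\widehat F_a|^2\le CM^2$, and H\"older's inequality gives
\[
\int|\xi|^{-3/2}|\widehat F_a(\xi)|^2\dd\xi\le CM^{3/2}.
\]
The Fourier transform of $\1_{B_1}$ is $O(|\xi|^{-3/2})$. By Plancherel and Cauchy--Schwarz, $|I_2|\le CM^{3/2}$. This completes Step 1.

\medskip\noindent\emph{Step 2: the effect of $\eta$.}
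Consider case (ii). First replace $A_\eta$ by $A_0$ in $b_\eta$, keeping $\Phi_\eta$. In polar coordinates, this subtracts $\eta(\Gamma+O(M))$, where
\[
\Gamma=\iint\omega(x,x+e)\,\1\{\text{the boundary separates $x$ and $x+e$}\}\dd e\dd x .
\]

Next replace $\Phi_\eta$ by $\Phi_0$, first in one variable and then in the other. The drawing of $W$ does not depend on $\eta$. So the two maps differ only on a union of at most $Cm$ annuli of width $|\eta|$, whose area is at most $Cm|\eta|$. Fix $x$, let $\Phi$ be either map, and for $|z-x|\le M$ put
\[
F(z)=\int_D\big(\1_{B_1}(x-y)-\kappa(z-\Phi y)\big)\,\omega(z,\Phi y)\dd y .
\]
In $\nabla F$, the term that differentiates $\omega$ is $O(\sigma)$. The other term is $-\int_D\nabla\kappa(z-\Phi y)\,\omega(z,\Phi y)\dd y$. The function $y\mapsto\nabla\kappa(z-y)\omega(z,y)$ is $C\sigma^{-2}$-Lipschitz and is supported in an annulus of width $4\sigma$. Replacing $\Phi y$ by $y$ therefore costs $O(M/\sigma)$, and the integral then vanishes by \eqref{eq:equil}. The total effect of replacing $\Phi_\eta$ by $\Phi_0$ is thus at most
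\[
Cm|\eta|\,M\,(\sigma+M/\sigma)=C|\eta|\,(k^{28}/m+1/k).
\]
We conclude that $b_\eta=b_0+\eta\Gamma+o(\eta)$, uniformly on $\cE$.

\medskip\noindent\emph{Step 3: the sign of $\Gamma$.}
Let $\beta(z)$ be the length of the arc of the unit circle around $z$ that lies beyond the boundary. A point $z\in B_{11.2}$ is at distance at least $0.88>\sqrt3/2$ from the boundary, so $\beta(z)<\pi/3$.

Each of the two positive terms of $\omega$ contributes $\int g\beta$ to $\Gamma$. In each negative term, take the argument $z$ of $g$ as the new variable. The points $x$ and $x+e$ then lie on the unit circle around $z$, an angle $\pi/3$ apart. They are separated for a set of $e$ of measure $2\beta(z)$. Hence
\[
\Gamma=2\int g\beta-4\int g\beta=-2\int g\beta\le-c,
\]
because part of the interior of $B_{11.2}$ lies within $0.95$ of the boundary.

Steps 1 and 2 and \eqref{eq:condvar} give $\EE T^2\le C\sigma^3$ in case (i). In case (ii) they give $\EE T=\mu_0+\eta\Gamma+o(\eta)$ and $\EE(T-\eta\Gamma)^2\le C\sigma^3+o(\eta^2)$.
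\end{proof}

\section{A technical lemma on straight rows}\label{sec:rows}

To reach the threshold, we must average $T(v)$ over nearly $L$ vertices that all lie at the distance from the boundary required by Lemma~\ref{lem:hex}(ii). We therefore need long straight lines, accurate to a small fraction of the connection radius. We find them as level sets of a difference of two Green functions.

Throughout this section $n\ge(\log N)^{200}$, $L\to\infty$ and $|\eta|\le n^{-1/3}$. Let $\cP_0$ be a Poisson process of intensity $n_0=n/4$ on $Q$. Take the midpoint of the boundary as the origin, write $x=(x^{(1)},x^{(2)})$, and put
\[
\ell=L/k^3,\qquad \ell'=L/k^5,\qquad \delta=1/\lceil n^{1/5}\rceil .
\]
Call the squares of the grid $\delta\mathbb Z^2$ \emph{cells}. By the Chernoff bound, w.o.p.
\begin{equation}\label{eq:cells}
\text{every cell in $Q$ contains between $(1-\delta)n_0\delta^2$ and $(1+\delta)n_0\delta^2$ points.}
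\end{equation}
Following a segment from $x$ to $y$ then shows that the graph distance on $\cP_0$ satisfies
\begin{equation}\label{eq:dist}
(1-\delta)|x-y|\le d(x,y)\le(1+C\delta)|x-y|+1 .
\end{equation}

\begin{lemma}[Straight rows]\label{lem:rows}
From the graph on $\cP_0$ one can compute at most $|\cP_0|^3$ sets of $H$ vertices, called rows, such that the following hold w.o.p.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Two distinct vertices of a row are at distance more than $40$ and at most $2\ell'$.
\item Some row consists of vertices $x$ with $12.08\le x^{(1)}\le12.12$ and $|x|\le\ell'+13$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $H=1$, take all singletons. From now on $H>1$, so that $\ell'>k$. Let $\Delta$ be the graph Laplacian, $\Delta F(x)=\sum_{y\sim x}(F(x)-F(y))$. Let $P_a$ be the uniform probability vector on the neighbors of $a$, and define
\[
\sG(a,x)=n_0^2\,P_x^{\mathsf T}(\Delta+n_0\ell^{-2})^{-1}P_a .
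\]
In Steps 1--3 we work with a configuration in the whole plane and with the same connection rule. Its cells carry independent Poisson processes, each conditioned on the count in \eqref{eq:cells}. It can be coupled to agree with $\cP_0$, w.o.p., on all cells in $Q$.

\medskip\noindent\emph{Step 1: an operator on the plane.}
Divide each cell into equal strips, one for each of its points. Let $\tau x$ be the point that owns the strip containing $x$. Let $\varpi(x)$ be the number of points in the cell of $x$, divided by $n_0\delta^2$. Put $K(x,y)=\varpi(x)\varpi(y)A_{\tau x,\tau y}$ and
\[
\cL U(x)=\int K(x,y)(U(x)-U(y))\dd y+\ell^{-2}\varpi(x)U(x).
\]
Define $\cL_0$ in the same way, with $K$ and $\varpi$ replaced by $K_0(x,y)=\1_{B_1}(x-y)$ and $1$. Each operator is self-adjoint on $L^2$, and a geometric series inverts it on both $L^2$ and $L^\infty$.

Since $\cL(F\circ\tau)=\varpi\cdot\big((\Delta/n_0+\ell^{-2})F\big)\circ\tau$, we have
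\[
\sG(a,x)=\langle s_x,\cL^{-1}s_a\rangle,\qquad\text{where } s_a=n_0\,\varpi\cdot(P_a\circ\tau).
\]
Here $s_a$ is a probability density bounded by $C$ and supported in $B(a,2)$. It is within $C\delta$ in $L^1$ of the uniform density on $B(a,1)$.

The kernel $K-K_0$ is symmetric, vanishes for $|x-y|>2$, and satisfies $\sup_x\int|K-K_0|\dd y\le C\delta$. Hence, with
\[
\mathsf DU(x)=\ell^{-1}|U(x)|+\sup_{|y-x|\le2}|U(y)-U(x)|,
\]
we have
\begin{equation}\label{eq:pert}
|(\cL-\cL_0)U|\le C\delta\,\mathsf DU,\qquad
|\langle V,(\cL-\cL_0)U\rangle|\le C\delta\int\mathsf DU\,\mathsf DV .
\end{equation}

\medskip\noindent\emph{Step 2: gradient bounds.}
Let $q$ be the uniform density on $B_1$. Then $\cL_0^{-1}$ is convolution with $\sum_{j\ge0}\pi^j(\pi+\ell^{-2})^{-j-1}q^{*j}$. The terms with $j<10$ form a measure of bounded mass on $B_{10}$. Call the sum of the other terms $\sG_0$. Fourier inversion gives the standard bound
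\[
|\nabla^iq^{*j}(z)|\le Cj^{-1-i/2}(1+|z|/\sqrt j)^{-10}\qquad(j\ge10,\ 0\le i\le2).
\]
Summing over $j$, we get
\begin{equation}\label{eq:green}
|\nabla^i\sG_0(z)|\le Ck\,(1+|z|)^{-i}(1+|z|/\ell)^{-5}\qquad(0\le i\le2).
\end{equation}
Define $\gamma$ by letting $-\gamma/\ell$ be the radial derivative of $\sG_0$ at radius $\ell$. Each $q^{*j}$ is radial and log-concave, hence radially nonincreasing. For $\ell^2\le j\le2\ell^2$, the local limit theorem for gradients shows that its radial derivative at $\ell$ is at most $-c\ell^{-3}$. Thus $\gamma\ge c$.

Put $\|U\|_a=\sup_x(1+|x-a|)\,\mathsf DU(x)$ and $\Psi(z)=(1+|z|)^{-2}(1+|z|/\ell)^{-3}$. Let $V$ be either $\sG_0(x-\cdot)/\ell$ or $\sG_0(y-\cdot)-\sG_0(x-\cdot)$ with $|y-x|\le2$. By \eqref{eq:green}, $\mathsf DV(z)\le Ck\Psi(x-z)$. Splitting the integral at $|z-a|=|x-a|/2$ shows that
\[
\int\frac{\Psi(x-z)}{1+|z-a|}\dd z\le\frac{Ck}{1+|x-a|}.
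\]
Apply the second bound of \eqref{eq:pert} with these $V$, and the first bound to the terms with $j<10$. This yields
\[
\|\cL_0^{-1}(\cL-\cL_0)U\|_a\le C\delta k^2\|U\|_a .
\]
Also $\|\cL_0^{-1}s_a\|_a\le Ck$ by \eqref{eq:green}, and $\delta\le Ck^{-40}$. The Neumann series therefore converges, and for every configuration
\begin{equation}\label{eq:neumann}
\|\cL^{-1}s_a\|_a\le Ck,\qquad\|\cL^{-1}s_a-\cL_0^{-1}s_a\|_a\le C\delta k^3 .
\end{equation}

Let $a$ be a vertex within distance $1$ of $(\pm\ell,0)$. On $B_{3\ell'}$, the gradient of $\cL_0^{-1}s_a$ is $(\pm\gamma/\ell,0)+O(k\ell'/\ell^2)$, by \eqref{eq:green}. Moreover $s_x$ has barycenter $x+O(\delta)$. So \eqref{eq:neumann} gives, for vertices $x,y\in B_{2\ell'}$ with $|x-y|\le2$,
\begin{equation}\label{eq:slope}
\sG(a,x)-\sG(a,y)=\pm\frac\gamma\ell\,(x^{(1)}-y^{(1)})+O\Big(\frac1{k\ell}\Big).
\end{equation}

\medskip\noindent\emph{Step 3: concentration and symmetry.}
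Let $a$ be the lowest point in a fixed cell containing $(\ell,0)$. Let $x$ be the lowest point in a fixed cell that touches the boundary and meets $B_{\ell'}$. Let $\bar a$ and $\bar x$ be the lowest points in the mirror images of these cells across the boundary. The reflection preserves both the law of the points and the connection rule. Hence $\EE\sG(a,x)=\EE\sG(\bar a,\bar x)$, whatever the value of $\eta$.

Change the points in one unit square $z+[0,1)^2$, $z\in\mathbb Z^2$, and let $\cL'$ be the new operator. The kernel changes only when one of its arguments is in that square. So the second bound of \eqref{eq:pert} holds for $\cL'-\cL$, with the integral restricted to the square. By \eqref{eq:neumann},
\begin{align*}
|\langle s_x,(\cL^{-1}-\cL'^{-1})s_a\rangle|
&=|\langle\cL^{-1}s_x,(\cL'-\cL)\cL'^{-1}s_a\rangle|\\
&\le\frac{C\delta k^2}{(1+|z-x|)(1+|z-a|)} .
\end{align*}
The density $s_a$ changes only if $|z-a|\le4$. It then changes by at most $C\delta$ in $L^1$ and keeps total mass $1$, so by \eqref{eq:neumann} the effect on $\sG(a,x)$ is at most $C\delta k/\ell$. The same holds for $s_x$. The change in $\sG(a,x)$ is therefore bounded by deterministic numbers $c_z$ with
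\[
\sum_zc_z^2\le C\delta^2k^5/\ell^2 .
\]
The bounded differences inequality \cite{McD} bounds the probability of a deviation $t$ from the mean by $2\exp(-2t^2/\sum_zc_z^2)$. It extends to countably many variables by martingale convergence. Taking $t=1/(k\ell)$, we get $|\sG(a,x)-\sG(\bar a,\bar x)|\le2/(k\ell)$ w.o.p., simultaneously for all the cells considered.

For any two vertices $a,b$, define
\[
h_{ab}(y)=\frac{\ell}{2\gamma}\big(\sG(a,y)-\sG(b,y)\big).
\]
By \eqref{eq:slope}, $\sG(\bar a,\bar x)=\sG(\bar a,x)+O(1/(k\ell))$, and so $h_{a\bar a}(x)=O(1/k)$. Summing \eqref{eq:slope} along a nearly horizontal sequence of vertices now gives, w.o.p.,
\begin{equation}\label{eq:coord}
h_{a\bar a}(y)=y^{(1)}+O\Big(\frac{1+|y^{(1)}|}k\Big)\qquad\text{for all vertices }y\in B_{\ell'} .
\end{equation}

\medskip\noindent\emph{Step 4: return to the square.}
We use the argument of Combes and Thomas \cite{CT}. Let $F$ solve $(\Delta/n_0+\ell^{-2})F=n_0P_a$ on $\cP_0$, and put $E(x)=\exp(c|x-a|/\ell)$. Multiply the equation by $E^2F$ and sum over the vertices. On each edge,
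\[
(F(x)-F(y))\big(E(x)^2F(x)-E(y)^2F(y)\big)\ge-F(x)F(y)\,(E(x)-E(y))^2 .
\]
All degrees are at most $Cn_0$. For small $c$, these negative terms are therefore absorbed by half of $\ell^{-2}\|EF\|_2^2$, and we get $\|EF\|_2\le N^C$.

The sides of $Q$ are at distance at least $p_*k^3\ell/2$ from $a$. Hence $|F|\le\exp(-k^2)$ within distance $5$ of them. Set $F$ to zero within distance $2$ of the sides and outside $Q$. The resulting function solves the equation on the infinite graph up to an error of norm $N^C\exp(-k^2)$, and the inverse of $\Delta/n_0+\ell^{-2}$ has norm at most $\ell^2$. The same applies to $\bar a$. So \eqref{eq:coord} also holds w.o.p. for the graph on $\cP_0$.

\medskip\noindent\emph{Step 5: the rows.}
For each triple $a,b,o\in\cP_0$, consider the vertices $y$ with
\[
d(o,y)\le\ell'/2,\qquad 12.09\le h_{ab}(y)\le12.11 .
\]
Greedily choose a maximal subset with pairwise graph distances at least $50$. If it has at least $H$ elements, keep $H$ of them as a row. Then (i) follows from \eqref{eq:dist}.

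Now take the triple $a,\bar a,o$, with $|o|\le1$. By \eqref{eq:dist} and \eqref{eq:coord}, all the vertices considered satisfy the conditions in (ii). They include every vertex with $12.095\le y^{(1)}\le12.105$ and $|y^{(2)}|\le\ell'/4$. By \eqref{eq:cells}, the maximal subset has at least $\ell'/300\ge H$ elements.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\noindent(a) \emph{Small gap.} Suppose that $|\eta|\le n^{-1/3}$. The hypotheses give $k^{60}\le n^{1/3}\le m\le N$ and $N^{-2}\le|\eta|\le1/m$. The sets drawn in the first step of the algorithm have total mean size at most $N/2$. So w.o.p. they agree with independent Poisson processes, of intensity $n/4$ for $\cP_0$ and $m$ for the others. The two possible values of $m$ give
\begin{equation}\label{eq:snr}
\frac{\sigma^3}{H\eta^2}\le C\max\Big\{\frac{k^{69}}{\Lambda_N},\ \frac{k^{57}}m\Big\}\longrightarrow0 .
\end{equation}

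Call a set of $H$ vertices \emph{null} if the discs of radius $20$ around them are disjoint, lie in $Q$ and miss the boundary. The reference row is null with probability $1-O(H/L)=1-o(1)$. Condition on $\cP_0$ and on the reference row, assuming this event, \eqref{eq:cells} and the conclusions of Lemma~\ref{lem:rows}.

Within a row, the variables $T_j(v)$ are independent over both $j$ and $v$. Consider a null row, or the row of Lemma~\ref{lem:rows}(ii). By Lemma~\ref{lem:hex}, \eqref{eq:snr} and Chebyshev's inequality, each of its $J$ averages is within $c_1|\eta|/10$ of its mean with probability $1-o(1)$. The median has the same property except with probability $\exp(-ck^2)$. By a union bound, w.o.p. all null rows have scores within $c_1|\eta|/10$ of $\mu_0$, while the score of the row of Lemma~\ref{lem:rows}(ii) differs from $\mu_0$ by at least $9c_1|\eta|/10$.

So that row is flagged, and no null row is. Thus all flagged vertices lie within $2\ell'+20$ of the boundary or of the sides of $Q$, and one of them lies within $\ell'+13$ of the midpoint of the boundary.

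By \eqref{eq:dist}, the eccentricity of a vertex equals its distance to the farthest corner of $Q$, up to $O(\delta L+1)$. On the sides, this distance is at least $L\sqrt{5/4}$. On the boundary it is smallest at the midpoint, where it takes the smaller value $L\sqrt{(1-p_*)^2+1/4}$. Therefore
\[
e_*/L=\sqrt{(1-p_*)^2+1/4}+O(R_N+k^{-5}).
\]
Since $1-p_*\ge1/2$, this gives the stated bound on $\widehat p_N$.

\medskip\noindent\emph{Large gap.} Suppose that $|\eta|>n^{-1/3}$, and put $t=\max\{1,1+\eta\}$. If a vertex is farther than $t$ from the boundary and at least $1$ from the sides, its neighborhood has area $\pi$. If it is within $t-1/2$ of the boundary and at least $1$ from the sides, the area differs from $\pi$ by at least $c\min\{|\eta|,1\}\ge cn^{-1/3}$. By the Chernoff bound, w.o.p. no vertex of the first kind is marked and all vertices of the second kind are. Also w.o.p., every disc of radius $1/100$ in $Q$ contains a vertex.

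Every vertex within $t$ of the boundary is then within graph distance $5$ of a marked vertex. So no edge across the boundary survives. The vertices farther than $t+5$ from the boundary and farther than $6$ from the sides all survive, and on the wider side they lie in one component. Concentration of the number of points in a rectangle gives, w.o.p.,
\[
N'/N=1-p_*-\max\{R_N,R_N'\}+O\big(R_N+k/\sqrt N\big).
\]
This proves part (a).

\bigskip\noindent(b) (Converse result) We have $L\ge4$ and $n\ge1$. If $|\eta|>1/2$, then $\Lambda_N\ge1$ and there is nothing to prove. So let $|\eta|\le1/2$. The idea is that changing the status of one pair at the critical distance has the same effect as moving one of its endpoints slightly.

Let $\cP$ be a Poisson process of intensity $n$ on $Q$, and let $G_\rho(\cP)$ be its graph with radius $\rho\in[1/2,3/2]$ across the boundary. Fix a set of $N\times N$ matrices. For a graph $G$, let $\phi(G)$ be the probability that a uniformly chosen $N$-tuple of distinct vertices induces a matrix in this set, with $\phi(G)=0$ if $G$ has fewer than $N$ vertices. Put $F(\rho)=\EE\phi(G_\rho(\cP))$. Then $F(\rho)$ is the probability of the set in the $N$-point model, multiplied by $\PP(|\cP|\ge N)\ge1/2$. It is therefore enough to prove
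\begin{equation}\label{eq:goal}
|F'(\rho)|\le C\sqrt{Ln^3}.
\end{equation}

Let $Q^+$ be the wider of the two rectangles and $Q^-$ the other. Let $\mathcal C_y$ be the circle around $y$ of radius $\rho$ if $y\in Q^-$, and of radius $1$ if $y\in Q^+$. The neighborhood of an extra vertex moving in $Q^+$ changes only when it crosses one of these circles. For fixed $N$, the expected number of pairs of cross pairs with both lengths in $(\rho,\rho+h]$ is $O(h^2)$. So the Mecke formula gives
\begin{equation}\label{eq:russo}
F'(\rho)=n\,\EE\sum_{y\in\cP\cap Q^-}\int_{\mathcal C_y\cap Q^+}\big[\phi(G^{\rm in}_{yz})-\phi(G^{\rm out}_{yz})\big]\dd z .
\end{equation}
Here $\mathrm dz$ is arc length, and $G^{\rm in}_{yz}$ and $G^{\rm out}_{yz}$ are $G_\rho(\cP\cup\{z\})$ with the edge $yz$ present and absent, respectively.

\medskip\noindent\emph{Step 1: room to move.}
Fix $y$ and $z$ as in \eqref{eq:russo}, and let $e$ be the direction of $z-y$. The \emph{obstacles} are the circles $\mathcal C_{y'}$ with $y'\in\cP\setminus\{y\}$, and the four lines bounding $Q^+$. Let $d_1\le d_2$ be the two smallest distances from $z$ to an obstacle, each capped at $1/n$. If $d_1<1/n$, let $e_1$ be the unit vector pointing from the nearest obstacle to $z$, and let $\alpha\in[0,\pi/2]$ be the angle between the lines spanned by $e$ and $e_1$. Consider two pairs of circular sectors with apex $z$:
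\begin{itemize}
\item those of radius $cd_1$ and half-angle $1/10$, with axes $-e$ and $e$;
\item if $d_1<1/n$, those of radius $c\alpha d_2$ and half-angle $\alpha/10$, whose axes bisect the angle between $-e$ and $e_1$ and the angle between $e$ and $e_1$.
\end{itemize}
For small $c$, each pair has one sector inside $\mathcal C_y$ and one outside, and neither sector meets an obstacle. This is immediate for the first pair. For $z+h$ in a sector of the second pair, we have $\mp e\cdot h\ge\alpha|h|/4$ and $e_1\cdot h\ge\alpha|h|/4$. These dominate the curvature terms $O(|h|^2)$ of $\mathcal C_y$ and of the nearest obstacle, and the other obstacles are out of reach.

Choose the pair with the larger product of radius and half-angle. Call this product $r_z$ and the radius $l_z$. Let $\nu^{\rm in}_z$ and $\nu^{\rm out}_z$ be the uniform probability densities on the two sectors, where they equal $1/(l_zr_z)$. If $d_1=1/n$, then $1/r_z\le Cn$. Otherwise
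\begin{equation}\label{eq:width}
\frac1{r_z}\le C\min\Big\{\frac1{d_1},\frac1{\alpha^2d_2}\Big\}\le C\,d_1^{-2/3}d_2^{-1/3}\alpha^{-2/3}.
\end{equation}
Define
\[
S(x,\cP)=\sum_{y\in\cP\cap Q^-}S_y(x),\qquad
S_y(x)=\int_{\mathcal C_y\cap Q^+}\big(\nu^{\rm in}_z(x)-\nu^{\rm out}_z(x)\big)\dd z .
\]
An extra vertex anywhere in the inner sector produces $G^{\rm in}_{yz}$, and one in the outer sector produces $G^{\rm out}_{yz}$. By \eqref{eq:russo} and the Mecke formula,
\[
F'(\rho)=n\,\EE\int S(x,\cP)\,\phi(G_\rho(\cP\cup\{x\}))\dd x=\EE\big[Z\,\phi(G_\rho(\cP))\big],
\]
where $Z=\sum_{x\in\cP}S(x,\cP\setminus\{x\})$. It remains to show that $\EE Z^2\le CLn^3$.

\medskip\noindent\emph{Step 2: cancellation between vertices.}
For every configuration, $\int S(x,\cP)\dd x=0$ and $\int|S(x,\cP)|\dd x\le C|\cP|$. Put $D_{x'}S(x)=S(x,\cP\cup\{x'\})-S(x,\cP)$. By the Mecke formula,
\[
\EE Z^2=n\,\EE\int S^2+n^2\,\EE\iint S(x,\cP\cup\{x'\})\,S(x',\cP\cup\{x\})\dd x\dd x' .
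\]
Since $S$ integrates to zero, the last integrand may be replaced by $D_{x'}S(x)\,D_xS(x')$. By Cauchy--Schwarz, the last term is then at most $n^2\,\EE\iint(D_{x'}S(x))^2$.

Now $D_{x'}S(x)=0$ unless $\mathcal C_{x'}$ passes within $2/n$ of $x$, and such $x'$ fill an area at most $C/n$. Let $K(x)$ be the number of circles of $\cP$ within $2/n$ of $x$. Bound $(D_{x'}S(x))^2$ by $2S(x,\cP\cup\{x'\})^2+2S(x,\cP)^2$, and apply the Mecke formula to the first term. This gives
\begin{equation}\label{eq:Z}
\EE Z^2\le Cn\,\EE\int(1+K(x))\,S(x,\cP)^2\dd x .
\end{equation}

\medskip\noindent\emph{Step 3: the second moment.}
We have $S^2\le K\sum_yS_y^2$. Expand $S_y^2$ as a double integral over $z,z'\in\mathcal C_y$, and by symmetry keep the pairs with $l_{z'}\le l_z$. Their sectors can meet only if $z'$ lies in an arc of length $Cl_z$ around $z$. The densities at $z$ are at most $1/(l_zr_z)$, and those at $z'$ integrate to one. Hence
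\[
\int(1+K)S^2\dd x\le C\sum_{y\in\cP\cap Q^-}\int_{\mathcal C_y\cap Q^+}\frac{(2+K'(z))^2}{r_z}\dd z ,
\]
where $K'(z)$ counts the obstacle circles within $3/n$ of $z$.

Take expectations, apply the Mecke formula to $y$, and exchange the integrals over $y$ and $z$. This produces a factor $n$. The point $z$ now ranges over the part of $Q^+$ within $3/2$ of the boundary, and $y$ ranges over part of a circle around $z$. For fixed $z$ and fixed obstacles, only $\alpha$ depends on $y$, and $\alpha^{-2/3}$ has a bounded integral over that circle. By \eqref{eq:width}, the integral over $y$ is at most
\[
Cn\,4^{K'(z)}\prod_{\text{obstacles }O}\max\big\{1,\,(n\operatorname{dist}(z,O))^{-2/3}\big\}.
\]
For the circles, the numbers $n\operatorname{dist}(z,O)$ in $[0,3]$ form a Poisson process of bounded intensity. Since $s^{-2/3}$ is integrable at $0$, their factors, including $4^{K'(z)}$, have a product with bounded expectation. For the same reason, the factors of the four lines have a product with integral at most $CL$ over $z$. Therefore
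\[
\EE\int(1+K)S^2\dd x\le CLn^2 .
\]
With \eqref{eq:Z}, this proves \eqref{eq:goal}. Integrating over $\rho$ between $1$ and $1+\eta$ gives the total variation bound.

Finally, put $c_*=(4C_*)^{-2}$. If $\liminf_N\Lambda_N<c_*$, then $d_{\mathrm{TV}}(\PP_{1/4},\PP_{1/2})\le1/2$ along a subsequence. A consistent estimator would force this distance to tend to $1$. This proves part (b). \qed

\section{Consequences and outlook}

Call the problem \emph{estimable from the graph} if a consistent estimator exists. The next statement follows by substituting into Theorem~\ref{thm:main} and into the criterion $N^2|R_N^3-(R_N')^3|\to\infty$ of \cite{AM}.

\begin{corollary}[Special cases]
Let $0\le R_N,R_N'\le1/4$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $R_N=N^{-a}$ and $|R_N-R_N'|=N^{-b}$, with $0<a<1/2$ and $b>a$. The problem is estimable from the graph if $b<\frac32(1-a)$, and it is not if $b>\frac32(1-a)$.
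\item If moreover $\frac32(1-a)<b<2(1-a)$, then $p$ can be estimated consistently with the locations. Without them, no test for the presence of the boundary does asymptotically better than guessing.
\item If $R_N\to0$, $NR_N^2\ge(\log N)^{200}$ and $R_N'/R_N$ stays away from $1$, then the problem is estimable from the graph.
\end{enumerate}
\end{corollary}

\noindent Three questions remain open. The expectations stated below are not proved here.

\paragraph{The logarithmic window.}
Theorem~\ref{thm:main} does not decide the range $c_*\le\Lambda_N<(\log N)^{70}$. The boundary has about $1/R_N$ essentially different positions, and the noise at each is a sum of many small terms. We therefore expect the transition at $\Lambda_N\asymp\log(1/R_N)$ when the degree is large.

\paragraph{Bounded degree and constant radius.}
The converse covers both of these regimes, but our estimator does not. At bounded degree, the distance from the boundary to the sides of the square has to be carried by long paths. For a fixed ratio $R_N'/R_N\ne1$, we expect estimation to be possible exactly above the continuum percolation threshold.

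\paragraph{Higher dimensions and curved boundaries.}
For a hyperplane in $[0,1]^d$, the same count suggests the quantity $N^3R_N^{2d-1}(R_N-R_N')^2$. For curves in the plane, the hexagon statistic is local and should still apply. The reflection argument of Section~\ref{sec:rows} would need a replacement, and the entropy of the class of curves should enter the threshold.

\end{document}
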